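\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amsthm,amssymb,amsfonts}
\usepackage[UKenglish]{babel}
\newtheorem{remark}{Remark}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{thm}{Theorem}[section]

\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\ff}{\mathfrak{f}}

\title{\LARGE \bf Moment Matching for Descriptor Systems:\\
A Proof by One Column Operation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
For single-input single-output systems given by centred realisations,
we give a short, self-contained proof of the moment-matching theorem
of Militaru, Jungheatu, Speril\u{a} and Ionescu. The approximation
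error is written as a bordered determinant, from which one block
column operation extracts a factor that vanishes at each interpolation
point to the required order. As in the original theorem, the system
may be improper and the points may be multiple or infinite, provided
that they avoid the centre and the generalised eigenvalues of both
realisations. An exact example illustrates the argument.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Context}

In model reduction by moment matching, a transfer function is replaced
by one of lower order which agrees with it, up to prescribed
derivatives, at prescribed points. The problem was connected with
Sylvester equations in \cite{GVV}, and a family of state-space
solutions, parametrised by a gain vector, was obtained in
\cite{Astolfi}. The gain can then be used, for instance, to place
poles and zeros \cite{IIN}.

Recently, Militaru, Jungheatu, Speril\u{a} and Ionescu \cite{MJSI}
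extended this family to possibly improper systems, in continuous or
discrete time, by means of centred realisations and a M\"obius
mapping. That extension, Theorem~III.1 of \cite{MJSI}, is their main
result and the subject of the present paper.

\subsection{Motivation}

The proof in \cite{MJSI} converts the system to state-space form,
quotes the state-space matching theorem from \cite{IIN}, and carries
the derivatives back through the M\"obius mapping with Fa\`a di
Bruno's formula. The matching property itself is therefore imported,
and a complete argument must also include the correspondence between
moments and Sylvester equations from \cite{Astolfi}.

A more direct approach is suggested by the exact error formulae known
for Krylov methods \cite{BaiYe,WPL,Lin}. The work closest to ours is
the error factorisation of Wolf, Panzer and Lohmann \cite{WPL} (see
also \cite{Wolf,CPRL}). To deduce moment matching from it, however,
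one must first derive the factorisation and then find the zeros of one
factor, with their multiplicities.

\subsection{Contribution}

We prove Theorem~III.1 of \cite{MJSI} in full. Its first part, the
solvability of a Sylvester equation, follows from a standard
triangularisation. Its second part, the matching property, is reduced
to the evaluation of a single determinant, which handles all
interpolation points and multiplicities at once. No result on moment
matching or realisation theory is invoked, and no moment is computed.
The error formula that we reach is equivalent to that of \cite{WPL};
our contribution is the shorter route to it, and hence to the theorem.

\subsection{Paper Structure}

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main}
states the theorem and compares our argument with earlier ones. An
example is worked out in Section~\ref{sec:ex}, and
Section~\ref{sec:outro} concludes. The proof is in the Appendix.

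\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We keep the notation of \cite{MJSI}. Boldface symbols are rational
functions of $\lambda$, scalar or matrix-valued, whose argument is
often omitted; in particular, the transfer function $\bG$ is distinct
from the constant vector $G$. We write
$\overline{\mathbb{C}}:=\mathbb{C}\cup\{\infty\}$ and
$\{k:\ell\}:=\{k,\dots,\ell\}$. For a square pencil with
$\det(M-\lambda N)\not\equiv0$, the set $\Lambda(M-\lambda N)$ of
\emph{generalised eigenvalues} consists of the roots of this
determinant, together with $\infty$ when $N$ is singular.

We shall use Schur's determinant formula (see Section~0.8.5 of
\cite{HJ}): over any field, for an invertible matrix $M$, a column
$b$, a row $c$ and a scalar $d$,
\begin{equation}\label{eq:schur}
\det\begin{bmatrix} M & b\\ c & d\end{bmatrix}
=(d-cM^{-1}b)\det M .
\end{equation}

\subsection{Centred Realisations and Moments}\label{subsec:mom}

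Let $A,E\in\mathbb{R}^{n\times n}$, $B,C^\top\in\mathbb{R}^n$ and
$D,\lambda_0\in\mathbb{R}$. The \emph{centred realisation}
$(A,B,C,D,E)_{\lambda_0}$ is \emph{well-defined} if its \emph{pole
pencil} $A-\lambda E$ satisfies $\det(A-\lambda E)\not\equiv0$. Its
transfer function is then
\begin{equation}\label{eq:css}
\bG(\lambda)=C(\lambda E-A)^{-1}B(\lambda_0-\lambda)+D .
\end{equation}

\begin{defn}\label{def:mom}
If $\mu\in\overline{\mathbb{C}}$ is not a pole of $\bF$, the
\emph{moment of order $j$} of $\bF$ at $\mu$ is
$\eta_{\bF,j}(\mu):=\frac{(-1)^j}{j!}\bF^{(j)}(\mu)$.
\end{defn}

As usual, $\bF$ has a zero of order at least $k\geq1$ at $\mu$ if,
near $\mu$, it is $\mathcal{O}((\lambda-\mu)^k)$ for finite $\mu$, or
$\mathcal{O}(\lambda^{-k})$ for $\mu=\infty$. Its moments of orders
$0,\dots,k-1$ at $\mu$ then vanish, by termwise differentiation of its
expansion at $\mu$.

\subsection{The M\"obius Mapping}\label{subsec:moeb}

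The function $\ff(\lambda):=1/(\lambda-\lambda_0)$, with
$\ff(\infty)=0$, has its only pole at $\lambda_0$. It serves here just
to rescale the pole pencil. With $A_0:=A-\lambda_0E$, formula
\eqref{eq:css} reads
\begin{equation}\label{eq:P}
\bG=C\bP^{-1}B+D,\quad \bP:=\ff\cdot(A-\lambda E)=\ff A_0-E .
\end{equation}
For every $\mu\in\overline{\mathbb{C}}\setminus\{\lambda_0\}$ outside
$\Lambda(A-\lambda E)$, the matrix $\bP(\mu)$ is invertible: it is a
non-zero multiple of $A-\mu E$ if $\mu$ is finite, and it equals $-E$
if $\mu=\infty$.

\section{Main Results}\label{sec:main}

\subsection{Problem Statement}\label{subsec:prob}

Let $\bG$ be given by a well-defined realisation as in
\eqref{eq:css}. Fix distinct points
$\mu_1,\dots,\mu_\alpha\in\overline{\mathbb{C}}\setminus\{\lambda_0\}$
outside $\Lambda(A-\lambda E)$, along with positive integers
$n_1,\dots,n_\alpha$ whose sum is $\nu$. We seek a realisation of
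order $\nu$, centred at $\lambda_0$, whose transfer function $\bH$ has
no pole at any $\mu_i$ and satisfies
\begin{equation}\label{eq:match}
\eta_{\bG,j}(\mu_i)=\eta_{\bH,j}(\mu_i)
\end{equation}
for all $i\in\{1:\alpha\}$ and $j\in\{0:n_i-1\}$. This is
objective~A) of \cite{MJSI}. The pole and zero constraints considered
there are the subject of separate results, which we do not revisit.

\subsection{The Family of Matching Models}

\begin{thm}[cf.\ Theorem~III.1 of \cite{MJSI}]\label{thm:main}
In the setting of Section~\ref{subsec:prob}, let
$S\in\mathbb{R}^{\nu\times\nu}$ have the eigenvalues $\ff(\mu_i)$,
with algebraic multiplicities $n_i$, and let
$L\in\mathbb{R}^{1\times\nu}$. Then:
\begin{enumerate}
\item[a)] Exactly one $\Pi\in\mathbb{R}^{n\times\nu}$ satisfies
\begin{equation}\label{eq:sylv}
E\Pi+BL=A_0\Pi S\,;
\end{equation}
\item[b)] If $G\in\mathbb{R}^\nu$ is such that no $\ff(\mu_i)$ is an
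eigenvalue of $S-GL$, then the realisation
\begin{equation}\label{eq:H}
\big(I_\nu+\lambda_0(S-GL),G,C\Pi,D,S-GL\big)_{\lambda_0}
\end{equation}
is well-defined, its transfer function $\bH$ has no pole at any
$\mu_i$, and $\bG-\bH$ has a zero of order at least $n_i$ at each
$\mu_i$. In particular, \eqref{eq:match} holds.
\end{enumerate}
\end{thm}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} contains the statement in \cite{MJSI}, which
assumes in addition that the realisation of $\bG$ is minimal, that
$\lambda_0$ is not a pole, that $\nu<n$, that $S$ has one Jordan block
per eigenvalue, and that $(L,S)$ is observable. The proof uses none of
these conditions. Omitting the last two does not widen point~b), since
the condition on $G$ implies them: an eigenvector of $S$ in $\ker L$
would be an eigenvector of $S-GL$ for the same eigenvalue. Note also
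that \eqref{eq:match} gives $\bH\not\equiv0$ as soon as one matched
moment is non-zero, as is assumed in \cite{MJSI}.
\end{remark}

\begin{remark}
At $\mu_i=\infty$, all moments of positive order in
Definition~\ref{def:mom} are zero. The vanishing order in point~b)
then says more than \eqref{eq:match}: the expansions of $\bG$ and
$\bH$ in powers of $1/\lambda$ share their first $n_i$ coefficients.
\end{remark}

\subsection{Comparison with Earlier Arguments}

With $\bR:=\ff I_\nu-S$ and $\bQ:=\bR+GL$, our proof of point~b)
amounts to obtaining, in one computation, the identity
\begin{equation}\label{eq:err}
\bG-\bH=C\bP^{-1}(B-A_0\Pi G)\,\frac{\det\bR}{\det\bQ}\,.
\end{equation}

In the approach of \cite{Astolfi}, as summarised in Section~2 of
\cite{IIN}, one shows that the entries of $C\Pi$ determine the
moments, and then compares them with the corresponding entries for the
reduced model. The proof in \cite{MJSI} adds to this a change of
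realisation and a higher-order chain rule. Using the projection
theorem instead (see Theorem~3.2 of \cite{BG}) would require its
proof, the identification of the range of $\Pi$ with a sum of Krylov
subspaces \cite{GVV}, and the construction of a projection for each
$G$. None of these steps is needed here.

The shortest alternative known to us goes through \cite{WPL}. The
factorisation obtained there for Krylov projections (see also
equation~(5) of \cite{CPRL}) reads, in our notation,
\begin{equation}\label{eq:wpl}
\bG-\bH=C\bP^{-1}(B-A_0\Pi G)\,(1-L\bQ^{-1}G).
\end{equation}
One can derive \eqref{eq:wpl} for the family \eqref{eq:H} by a
resolvent computation, and then reach \eqref{eq:err} through the
matrix determinant lemma, that is, through the evaluation
\begin{equation*}
(1-L\bQ^{-1}G)\det\bQ
=\det\begin{bmatrix}\bQ&G\\ L&1\end{bmatrix}=\det\bR .
\end{equation*}
Our observation is that the first of these two computations can be
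dropped. If the last row is replaced by $[\,C\Pi\ \ C\bP^{-1}B\,]$,
the Schur complement of $\bQ$ becomes the error itself, and the column
operation which proves the determinant lemma proves the theorem.

The ingredients are classical. The column operation is the one behind
the invariance of zeros under state feedback (see \cite{Rosenbrock}
for the underlying system-matrix technique), and \cite{MJSI} applies
it to the reduced model when placing zeros. The triangularisation used
for point~a) is the usual one for Sylvester equations (see, for
example, \cite{BS}).

\section{Numerical Example}\label{sec:ex}

The improper function $\bG(\lambda)=\lambda^3$ is realised by
$\lambda_0=0$, $A=I_3$, $C=[\,1\ \ 0\ \ 0\,]$, $D=0$ and
\begin{equation*}
E=\begin{bmatrix}0&1&0\\0&0&1\\0&0&0\end{bmatrix},\quad
B=\begin{bmatrix}0\\0\\1\end{bmatrix}.
\end{equation*}
To match two moments at $\mu_1=1$, take $L=[\,1\ \ 0\,]$ and
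\begin{equation*}
S=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad
\Pi=\begin{bmatrix}1&-3\\1&-2\\1&-1\end{bmatrix},\quad
G=\begin{bmatrix}2\\1\end{bmatrix}.
\end{equation*}
Then \eqref{eq:sylv} holds, $S-GL$ is nilpotent, and \eqref{eq:H}
gives $\bH(\lambda)=2\lambda^2-\lambda$. The terms of \eqref{eq:err}
are $C\bP^{-1}(B-A_0\Pi G)=\lambda$, $\det\bR=(\lambda^{-1}-1)^2$ and
$\det\bQ=\lambda^{-2}$, in agreement with
\begin{equation*}
\bG(\lambda)-\bH(\lambda)=\lambda(\lambda-1)^2 .
\end{equation*}

\section{Conclusion}\label{sec:outro}

For the single-input single-output family of \cite{MJSI}, the
Sylvester equation says that, after one column operation, a block
column of the error determinant has $\ff I_\nu-S$ as a right factor.
At admissible interpolation points, the matching orders can then be
read off the characteristic polynomial of $S$.

\section*{Appendix}

\noindent\textbf{Proof of Theorem~\ref{thm:main}}

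\noindent
Recall from Section~\ref{subsec:moeb} that each
$\bP(\mu_i)=\ff(\mu_i)A_0-E$ is invertible.

For point~a), it suffices to show that the linear map
$X\mapsto A_0XS-EX$ of $\mathbb{R}^{n\times\nu}$ is injective. Suppose
that $X\neq0$ is in its kernel, and choose a complex $T$ for which
$U:=T^{-1}ST$ is upper triangular. Then $A_0(XT)U=E(XT)$, so the first
non-zero column $y$ of $XT$ satisfies $\ff(\mu_i)A_0y=Ey$ for some
$i$. This contradicts the invertibility of $\bP(\mu_i)$.

For point~b), the pole pencil of \eqref{eq:H} equals $I_\nu$ at
$\lambda_0$, so the realisation is well-defined. Put
$\bR:=\ff I_\nu-S$ and $\bQ:=\bR+GL$; both are invertible as rational
matrices, since $\ff$ is not constant. Formula \eqref{eq:P} applied to
\eqref{eq:H}, and equation \eqref{eq:sylv}, read respectively
\begin{equation*}
\bH=C\Pi\bQ^{-1}G+D,\qquad \bP\Pi-BL=A_0\Pi\bR .
\end{equation*}
It follows that
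\begin{align*}
(\bG-\bH)\det\bQ
&=\det\begin{bmatrix}\bQ&G\\ C\Pi&C\bP^{-1}B\end{bmatrix}\\
&=\det\begin{bmatrix}\bR&G\\
   C\bP^{-1}A_0\Pi\bR&C\bP^{-1}B\end{bmatrix}\\
&=C\bP^{-1}(B-A_0\Pi G)\det\bR .
\end{align*}
The first and last equalities are \eqref{eq:schur}. The middle one
subtracts the last column, multiplied on the right by $L$, from the
first block column.

The matrices $\bP(\mu_i)$ and $\bQ(\mu_i)$ are invertible, the latter
by the choice of $G$. Hence $\bP^{-1}$, $1/\det\bQ$, $\bG$ and $\bH$
have no pole at $\mu_i$, whereas
\begin{equation*}
\det\bR=\prod_{k=1}^{\alpha}\big(\ff-\ff(\mu_k)\big)^{n_k}
\end{equation*}
has a zero of order at least $n_i$ there. So does $\bG-\bH$, and
\eqref{eq:match} follows by Section~\ref{subsec:mom}. \qed

\end{document}
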